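# Ambiguous Joint Chance Constraints beyond First-Order Dispersion Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanasusanto, Roitch, Kuhn and Wiesemann showed that pessimistic joint chance constraints with right-hand side uncertainty are conic representable for conic supports and first-order dispersion functions, and that general convex dispersion functions lead to NP-hard problems. We ask whether the order of the dispersion function is the real obstacle, and we find that it is not. Suppose that every uncertain parameter has an unrestricted support, a known mean and one dispersion bound, and that the dependence between the parameters is arbitrary. For every constant technology matrix, we prove that the chance constraint is convex *(i)* at risk levels up to $1/2$ if the dispersion functions are convex and their curvature does not increase away from the mean, as for the Huber loss, and *(ii)* at risk levels up to $1/4$ if absolute central moments of any order above two are admitted as well. In contrast, the problem is strongly NP-hard at every fixed rational risk level if each parameter carries two bounds, even if these are the upper and lower semi-moments of a common rational order $p>1$. Finally, for a known mean and one bound on the $p$-th moment of a norm, $1<p\le 2$, we derive an exact conic reformulation at all risk levels.

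## 1 Introduction

A system that is exposed to random disturbances must usually meet several requirements at once, and one disturbance often threatens many of them. A delayed task, for example, lengthens every path of a project network that contains it. If the distribution of the disturbances is only known to lie in an *ambiguity set* $\mathcal P$, a cautious designer solves the *pessimistic joint chance constrained program*

$$
\begin{aligned}
&\underset{x}{\text{minimize}} && c^\top x\\
&\text{subject to} && x\in\mathcal X\\
&&& \inf_{\mathbb P\in\mathcal P}\mathbb P\big[T\tilde\xi+S\tilde\omega<u(x)\big]\ge 1-\epsilon .
\end{aligned}\tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^n$ is a polytope, $u:\mathbb R^n\to\mathbb R^m$ is affine, the technology matrices $T$ and $S$ are constant, and $\epsilon\in(0,1)$ is the risk level. We split the disturbances into two blocks $\tilde\xi$ and $\tilde\omega$ because we will assume different information about them. Either block may be absent.

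If the distribution is known and log-concave, joint chance constraints of this type are convex by Prékopa's theorem [10]. Shen and Jiang [12] extend this conclusion to Wasserstein balls around log-concave distributions. For moment information, the basic result is due to Hanasusanto *et al.* [8]. They obtain a conic reformulation when $\mathcal P$ prescribes a mean, a conic support and an upper bound on the expectation of a *first-order* dispersion function, that is, a convex function that is positively homogeneous of degree one. They also show that the problem becomes strongly NP-hard once homogeneity is dropped.

Many popular dispersion measures are not of first order. Examples are the Huber loss, the semivariance and higher-order moments [4, 7, 13]. The known convexity results cover such measures only in special situations. Xie and Ahmed [14] give convex reformulations for a single safety condition, a single moment constraint, linear moment constraints and positively homogeneous data. In [15] they treat two-sided constraints under mean and covariance information. Xie *et al.* [16] show that the optimized Bonferroni approximation is exact if the safety conditions depend on disjoint groups of parameters with separate ambiguity sets, and they identify cases in which it is convex. When the safety conditions share parameters, the standard remedy is to tune the scaling factors of a conditional value-at-risk approximation by a local method [3, 17]. We refer to [9] for a survey.

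It is tempting to conclude from [8] that first-order homogeneity is the price of convexity. The hard instances in [8], however, impose *two* dispersion bounds on every parameter. This leads to the question that we study: does the hardness come from the order of the dispersion measure, or from the competition between different measures? For the standard dispersion measures and the usual risk levels, it comes from the competition. Our contributions are as follows.

- We show that (1) is a convex problem for all $T$ and $S$ if each component of $\tilde\xi$ has an unrestricted support, a known mean and one dispersion bound, while $\tilde\omega$ is described by first-order information as in [8]. This holds for $\epsilon\le1/2$ if the dispersion functions are convex and their curvature does not increase away from the mean. It holds for $\epsilon\le1/4$ if absolute central moments of arbitrary orders $p>2$ are also allowed. Neither threshold depends on the dimensions or on the orders. To our knowledge, convexity was not known for the Huber loss or for higher-order moments when the safety conditions share parameters.
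- Under these assumptions, and given one safe right-hand side, we solve (1) to any tolerance in the objective and the right-hand sides with polynomially many evaluations of the worst-case probability.
- We prove that (1) is strongly NP-hard if each parameter carries bounds on both its mean absolute deviation and its variance, or on both of its semi-moments of a rational order $p>1$. The same is true for one bound if the curvature condition is dropped.
- For a known mean, an unrestricted support and one bound on the $p$-th moment of an arbitrary norm, $1<p\le2$, we derive an exact conic reformulation for all $\epsilon\in(0,1)$.

We take from [8] the reduction to distributions with $m+1$ scenarios, as well as the idea of enforcing binary decisions through pairs of opposing safety conditions. The convexity proof in [8] normalizes a dual variable, which is possible because of homogeneity. We instead perturb a worst-case distribution and apply a classical second-order optimality condition [1, 2]. The main new ingredient is a univariate curvature inequality that can be summed over the parameters.

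Section 2 states our assumptions. Section 3 treats componentwise dispersion bounds, and Section 4 treats norm-based bounds. The appendix contains the proofs.

**Notation:** We set $\mathcal I=\{1,\dots,m\}$ and $\mathcal I_0=\mathcal I\cup\{0\}$. The rows of $T$ and $S$ are $t_i^\top$ and $s_i^\top$, and $\mathbf e$ is the all-ones vector. We write $z_+=\max\{z,0\}$, $z_-=\max\{-z,0\}$ and $u^\theta=(1-\theta)u^0+\theta u^1$. For a proper cone $\mathcal D$, the relation $a\preceq_{\mathcal D}b$ means $b-a\in\mathcal D$, and $\mathcal D$-convexity is convexity with respect to this order. Random objects carry tildes, and $\mathcal P_0(\Xi)$ denotes the Borel probability distributions on $\Xi$.

## 2 Model Formulation

We consider the ambiguity set

$$
\mathcal P=\left\{\mathbb P\in\mathcal P_0(\mathbb R^k\times\Omega):\
\begin{array}{ll}
\mathbb E_{\mathbb P}[\tilde\xi]=0, & \mathbb E_{\mathbb P}[\phi_j(\tilde\xi_j)]\le\sigma_j\quad\forall j=1,\dots,k\\[2pt]
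\mathbb E_{\mathbb P}[\tilde\omega]=\mu, & \mathbb E_{\mathbb P}[d(\tilde\omega)]\preceq_{\mathcal D}\sigma_0
\end{array}\right\},\tag{2}
$$

where $\sigma_1,\dots,\sigma_k>0$. A nonzero mean of $\tilde\xi$ can be absorbed into $u(x)$. No independence is assumed, either within or between the blocks. Whenever $\tilde\omega$ is present, it obeys the first-order model of [8]:

**(H)** The set $\Omega$ is a closed convex cone, $\mathcal D$ is a proper cone, and $d$ is $\mathcal D$-convex and positively homogeneous of degree one. Moreover, $\mu\in\Omega$ and $d(\mu)\preceq_{\mathcal D}\sigma_0$.

**Definition 1** (Subquadratic Functions). *A convex function $\phi:\mathbb R\to\mathbb R_+$ with $\phi(0)=0$ is subquadratic if it is differentiable outside the origin and $\phi'$ is concave on $(0,\infty)$ and convex on $(-\infty,0)$.*

In other words, the curvature of $\phi$ does not increase with the distance from the mean, and $\phi$ may have a kink at the mean. For the block $\tilde\xi$ we impose one of two conditions, each of which comes with a risk threshold $\bar\epsilon$:

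**(Q)** Every $\phi_j$ is subquadratic, and $\bar\epsilon=1/2$.

**(M)** Every $\phi_j$ is subquadratic or of the form $|z|^{p_j}$ with $p_j>2$, and $\bar\epsilon=1/4$.

The subquadratic functions include the powers $|z|^p$ with $1\le p\le2$, the Huber loss, and its smooth relatives $\sqrt{1+z^2}-1$ and $\log\cosh z$. Symmetry is not required, so the semi-moments $z_+^p$ and $z_-^p$ with $1\le p\le2$ qualify as well. The class is closed under nonnegative linear combinations. Different parameters may use different functions.

The central object of this paper is the worst-case violation probability

$$
v(u)=\sup_{\mathbb P\in\mathcal P}\mathbb P\big[t_i^\top\tilde\xi+s_i^\top\tilde\omega\ge u_i\ \text{ for some } i\in\mathcal I\big].\tag{3}
$$

The function $v$ is nonincreasing, and the chance constraint in (1) reads $v(u(x))\le\epsilon$.

## 3 Componentwise Dispersion Bounds

We first establish the convexity of $v$ (Section 3.1). We then turn to the optimization problem (Section 3.2) and show that the assumptions on the dispersion cannot simply be dropped (Section 3.3).

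### 3.1 The Uncertainty Quantification Problem

We begin with smooth dispersion functions. We call $\phi$ *regular* if it is of one of two types:

1. $\phi$ is twice continuously differentiable, $\phi(0)=\phi'(0)=0$, $\inf\phi''>0$, and $\phi''$ is nondecreasing on $\mathbb R_-$ and nonincreasing on $\mathbb R_+$;
2. $\phi(z)=|z|^p$ with $p>2$.

For regular functions $\phi_j$, bounds $\sigma_j>0$, a fixed vector $b\in\mathbb R^m_+$ and $u>0$, let $w(u)$ be the optimal value of

$$
\begin{aligned}
&\underset{\lambda_i,\,\xi_i}{\text{maximize}} && \sum_{i\in\mathcal I}\lambda_i\\
&\text{subject to} && \lambda_i\in\mathbb R_+,\ \ \xi_i\in\mathbb R^k,\ \ i\in\mathcal I_0\\
&&& \sum_{i\in\mathcal I_0}\lambda_i=1,\qquad \sum_{i\in\mathcal I_0}\lambda_i\xi_i=0\\
&&& \sum_{i\in\mathcal I_0}\lambda_i\phi_j(\xi_{ij})\le\sigma_j && \forall j=1,\dots,k\\
&&& \lambda_i(u_i-t_i^\top\xi_i)\le b_i && \forall i\in\mathcal I .
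\end{aligned}\tag{4}
$$

Scenario $i\in\mathcal I$ has probability $\lambda_i$ and violates the $i$-th safety condition, and $b_i$ records the contribution of $\tilde\omega$ to this violation. The following lemma concerns a single coordinate of such a discrete distribution.

**Lemma 1** (Curvature Inequality). *Let $\phi$ be regular, and let $0<\bar\epsilon\le1/2$ if $\phi$ is of type 1 and $0<\bar\epsilon\le1/4$ if it is of type 2. Consider a zero-mean distribution with finitely many scenarios $\xi_i\in\mathbb R$ and probabilities $\lambda_i>0$, $i\in\mathcal J\cup\{0\}$, where $0\notin\mathcal J$ and $\sum_{i\in\mathcal J}\lambda_i\le\bar\epsilon$. Set*

$$
z_i=\xi_i-\xi_0,\qquad f(z)=\phi(\xi_0+z)-\phi(\xi_0)-\phi'(\xi_0)z,\qquad \bar f=\sum_{i\in\mathcal J}\lambda_if(z_i).
$$

*Then there is a linear map that assigns to each $h\in\mathbb R^{\mathcal J}$ a vector $y\in\mathbb R^{\mathcal J\cup\{0\}}$ with*

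$$
\lambda_0y_0+\sum_{i\in\mathcal J}\lambda_i(y_i+h_iz_i)=0,\qquad \sum_{i\in\mathcal J}\lambda_i\big(f'(z_i)y_i+h_if(z_i)\big)=0\tag{5}
$$

*and*

$$
H(h,y):=-\lambda_0f''(0)y_0^2-\sum_{i\in\mathcal J}\lambda_i\big(2h_if'(z_i)y_i+f''(z_i)y_i^2\big)\ \ge\ \sum_{i\in\mathcal J}\lambda_ih_i^2\Big(f(z_i)-\frac{\bar f}{\bar\epsilon}\Big).\tag{6}
$$

**Remark 1.** *Suppose that the probabilities $\lambda_i$, $i\in\mathcal J$, grow at the relative rates $h_i$ at the expense of $\lambda_0$. By (5), moving the scenarios with the velocities $y_i$ preserves the mean and the dispersion to first order, and $H$ measures the second-order effect. The bound in (6) can be negative for a single coordinate. However, it is linear in $f$. Once the coordinates are weighted with the multipliers of (4) and the contribution of $b$ is added, the bound becomes at least $\sum_i\lambda_ih_i^2(1-w(u)/\bar\epsilon)$. This is why our thresholds do not depend on $k$, $m$ or $T$.*

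**Proposition 1.** *Let all $\phi_j$ be regular. Set $\bar\epsilon=1/4$, or $\bar\epsilon=1/2$ if all of them are of type 1. If $u^0,u^1>0$ satisfy $w(u^0),w(u^1)\le\bar\epsilon$, then $w(u^\theta)\le(1-\theta)w(u^0)+\theta w(u^1)$ for all $\theta\in[0,1]$.*

An approximation argument now yields our main result.

**Theorem 1** (Convexity of the Worst-Case Probability). *Assume that **(H)** and either **(Q)** or **(M)** hold. If $v(u^0),v(u^1)\le\bar\epsilon$, then*

$$
v(u^\theta)\le(1-\theta)\,v(u^0)+\theta\,v(u^1)\qquad\forall\theta\in[0,1].\tag{7}
$$

Some restriction on the risk level is needed for (7).

**Example 1** (Large Risk Levels). *Let $k=m=1$ and $T=\sigma_1=1$, and omit $\tilde\omega$. The worst case is then a distribution with mass $\lambda$ at $u$ and mass $1-\lambda$ at $-\lambda u/(1-\lambda)$.*

*For the subquadratic function $\phi(z)=z_-^2+4z_+^2$, the inverse of $v$ is $G(\lambda)^{-1/2}$ with $G(\lambda)=4\lambda+\lambda^2/(1-\lambda)$. With $\tau=1/(1-\lambda)$, its second derivative has the sign of*

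$$
3G'^2-2GG''=(3-\tau)(\tau^3+11\tau^2+3\tau+9),
$$

*which is negative for $\lambda>2/3$.*

*For $\phi(z)=z^4$, the inverse of $v$ is $G(\lambda)^{-1/4}$ with $G(\lambda)=\lambda+\lambda^4/(1-\lambda)^3$. Its second derivative has the sign of $5G'^2-4GG''$. This is negative at $\lambda=1/3$, where $(G,G',G'')=(3/8,\,27/16,\,81/8)$.*

The largest thresholds for which Theorem 1 holds therefore lie in $[1/2,2/3]$ for the functions in **(Q)** and in $[1/4,1/3)$ for those in **(M)**. We have not determined them exactly. We also leave open whether the sublevel sets of $v$ stay convex at larger risk levels.

### 3.2 The Chance Constrained Program

Since $u(x)$ is affine, Theorem 1 has an immediate consequence.

**Corollary 1** (Convexity of the Chance Constraint). *If **(H)** and either **(Q)** or **(M)** hold and $\epsilon\le\bar\epsilon$, then the feasible set of (1) is convex. In particular, every local minimizer of (1) is a global minimizer.*

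The corollary also holds for weak safety conditions. Indeed, the weak chance constraint holds at $u$ if and only if the strict one holds at $u+y\mathbf e$ for all $y>0$ [8, Lemma 9].

**Remark 2** (Dispersion Budgets). *Suppose that $(\sigma_1,\dots,\sigma_k)$ is only known to lie in some set of positive vectors. The worst-case violation probability is then a supremum of functions of the form (3), and it inherits (7). We may thus impose any number of budget constraints on weighted sums of the $\sigma_j$. What matters is that each parameter enters through a single function $\phi_j$.*

Theorem 1 does not provide a conic representation, but $v$ can be evaluated efficiently. If $\mu\in\operatorname{int}\Omega$ and $\sigma_0-d(\mu)\in\operatorname{int}\mathcal D$, then $1-v(u)$ is the optimal value of an explicit convex program with $m+1$ blocks of variables [8, Theorem 1 and Proposition 1]. For Huber losses and no block $\tilde\omega$, for instance, this is a second-order cone program. Convexity turns such an evaluation routine into an optimization algorithm.

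**Theorem 2** (Global Optimization). *Let the assumptions of Corollary 1 hold, and let $c$, $\mathcal X$, $u(\cdot)$ and $\epsilon$ be rational. Assume that we are given a rational $\bar u$ with $v(\bar u\mathbf e)\le\epsilon$ and an oracle that evaluates $v$ to any prescribed accuracy. For each rational $\delta>0$, we can then either assert correctly that (1) is infeasible or find $x\in\mathcal X$ with*

$$
v(u(x)+\delta\mathbf e)\le\epsilon\qquad\text{and}\qquad c^\top x\le c^\star+\delta,
$$

*where $c^\star\in\mathbb R\cup\{+\infty\}$ is the optimal value of (1). The running time, the number of oracle calls and the number of digits requested are polynomial in the encoding length of the rational data, including $\bar u$ and $\delta$.*

### 3.3 Complexity Analysis

The ambiguity set (2) allows one dispersion function per parameter, and conditions **(Q)** and **(M)** restrict its shape. Neither restriction can be removed.

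**Theorem 3** (Competing Dispersion Bounds). *Fix a rational $\epsilon\in(0,1)$. Let $T$ be the identity matrix, omit $\tilde\omega$, and let $\mathcal P$ contain all zero-mean distributions on $\mathbb R^k$ that satisfy, for each $j$, given positive upper bounds on*

- *(a) $\mathbb E_{\mathbb P}[|\tilde\xi_j|]$ and $\mathbb E_{\mathbb P}[\tilde\xi_j^2]$; or*
- *(b) $\mathbb E_{\mathbb P}[(\tilde\xi_j)_+^p]$ and $\mathbb E_{\mathbb P}[(\tilde\xi_j)_-^p]$, where $p>1$ is a fixed rational number; or*
- *(c) $\mathbb E_{\mathbb P}[\max\{0,\tilde\xi_j,2\tilde\xi_j-1\}]$.*

*In each of the three cases, problem (1) is strongly NP-hard.*

In case (a), and in case (b) with $p\le2$, the problem becomes convex for $\epsilon\le1/2$ if we keep only one of the two bounds, or if we bound a nonnegative combination of the two measures instead. Case (b) also complements the hardness result of [8]. Its dispersion function is positively homogeneous, and its degree can be arbitrarily close to the tractable degree one.

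## 4 Norm-Based Dispersion Bounds

We now consider one dispersion bound that couples all parameters. We omit $\tilde\omega$ and set

$$
\mathcal P=\big\{\mathbb P\in\mathcal P_0(\mathbb R^k):\ \mathbb E_{\mathbb P}[\tilde\xi]=0,\ \ \mathbb E_{\mathbb P}[\|\tilde\xi\|^p]\le\sigma\big\},\tag{8}
$$

where $\sigma>0$ and $\|\cdot\|$ is any norm with dual norm $\|\cdot\|_*$. The case $p=1$ is solved in [8]. For $p>1$, the mean constraint places (8) outside the single-moment setting of [14].

**Theorem 4** (Conic Reformulation). *Let $\mathcal P$ be given by (8) with $1<p\le2$, set $q=p/(p-1)$, and assume that $T$ has no zero row. For every $\epsilon\in(0,1)$, the chance constraint in (1) holds if and only if $u(x)\ge0$ and there are $\beta\in\mathbb R^k$, $r\in\mathbb R_+$ and $\tau\in\mathbb R^m_+$ with*

$$
\begin{aligned}
&\big((1-\epsilon)\|\beta\|_*^q+(q-1)\sigma\big)^{1/q}\le\epsilon^{1/q}\,r\\
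&\big(\|\tau_it_i-\beta\|_*^q+r^q\big)^{1/q}\le\big(q\,\tau_i\,u_i(x)\big)^{1/q}\qquad\forall i\in\mathcal I .
\end{aligned}\tag{9}
$$

The left-hand sides in (9) are convex. The right-hand sides are concave because $q\ge2$. The system can therefore be written with power cones and the epigraph of the dual norm, and for $p=2$ the power cones reduce to second-order cones.

## Appendix: Proofs

**Proof of Lemma 1.** All sums run over $i\in\mathcal J$. As $\bar f\ge0$, it suffices to treat $\bar\epsilon=1/2$ for type 1 and $\bar\epsilon=1/4$ for type 2. The claim is unaffected if we reflect or rescale the real line or multiply $\phi$ by a positive constant. We may thus assume that

$$
a:=-\xi_0=\sum\lambda_iz_i\in\{0,1\}.
$$

Set $\varrho(z)=f(z)/f'(z)$ for $z\ne0$, $\varrho(0)=0$ and $\zeta(z)=z-\varrho(z)$. By convexity, both $\varrho(z)$ and $\zeta(z)$ lie between $0$ and $z$. For every $h$, the equations (5) have the solution

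$$
y_i=-h_i\varrho(z_i)\quad\forall i\in\mathcal J,\qquad y_0=-\frac1{\lambda_0}\sum\lambda_ih_i\zeta(z_i).\tag{10}
$$

*Type 1.* Let $y$ be the unique maximizer of the strictly concave quadratic function $H(h,\cdot)$ subject to (5). The optimality conditions form a homogeneous linear system in $h$, $y$ and the multipliers, so $y$ is linear in $h$. Denote the multipliers of (5) by $-2\delta$ and $-2\kappa$, and set $g(z)=\delta z+\kappa f(z)$. Maximizing the Lagrangian over $y$ gives

$$
H(h,y)=\frac{\lambda_0\delta^2}{f''(0)}+\sum\lambda_i\left[\frac{\big((h_i+\kappa)f'(z_i)+\delta\big)^2}{f''(z_i)}-2h_ig(z_i)\right].
$$

We must show that $\Delta:=H(h,y)-\sum\lambda_ih_i^2(f(z_i)-2\bar f)$ is nonnegative.

Let $\pi_i$ be the projection of $z_i$ onto $[0,a]$, and set $r_i=z_i-\pi_i$ and $D_i=f(z_i)-f(\pi_i)$. The function $f''$ is nondecreasing on $(-\infty,a]$ and nonincreasing on $[a,\infty)$. Hence it does not increase as we move from $\pi_i$ to $z_i$. If $r_i\neq0$, this fact and the convexity of $f$ imply

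$$
\frac1{f''(z_i)}\ge\frac{r_i}{f'(z_i)}>0,\qquad r_i\,\frac{f'(z_i)+f'(\pi_i)}2\le D_i\le r_if'(z_i).\tag{11}
$$

Define $R_i=\kappa^2D_i+\delta^2r_i/f'(z_i)\ge0$ if $r_i\ne0$, and $R_i=0$ otherwise. In both cases,

$$
\frac{\big((h_i+\kappa)f'(z_i)+\delta\big)^2}{f''(z_i)}\ge D_i(h_i^2+2h_i\kappa)+2\delta r_i(h_i+\kappa)+R_i .
$$

Since $g(z_i)=g(\pi_i)+\delta r_i+\kappa D_i$ and $f(z_i)=f(\pi_i)+D_i$, we obtain

$$
\Delta\ge\frac{\lambda_0\delta^2}{f''(0)}+\sum\lambda_i\Big[R_i+2\delta\kappa r_i-2h_ig(\pi_i)+h_i^2\big(2\bar f-f(\pi_i)\big)\Big].\tag{12}
$$

If $a=0$, then all $\pi_i$ vanish and $\sum\lambda_ir_i=0$, so that $\Delta\ge0$.

Now let $a=1$, and scale $\phi$ so that $f'(1)=1$. As $f'$ is convex on $[0,1]$, we have $f''(0)\le1$ and

$$
f''(0)\,\pi^2/2\le f(\pi)\le\pi^2/2\qquad\forall\pi\in[0,1].\tag{13}
$$

The tangent inequality $f(z)\ge z-(1-f(1))$, together with $\sum\lambda_iz_i=1$ and $\sum\lambda_i\le1/2$, yields $2\bar f\ge1+f(1)$. Thus $2\bar f-f(\pi_i)\ge1$, and the last two terms in the bracket of (12) sum to at least $-g(\pi_i)^2$.

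Next, set $A=\kappa^2/2+\sqrt2\,|\delta\kappa|$. If $r_i>0$, then (11) gives

$$
R_i\ge r_i\Big(\frac{\kappa^2}2+\frac{\kappa^2f'(z_i)}2+\frac{\delta^2}{f'(z_i)}\Big)\ge Ar_i,
$$

and $R_i\ge Ar_i$ is trivial if $r_i\le0$. Using $\sum\lambda_ir_i=1-\sum\lambda_i\pi_i$ and $\lambda_0\ge1/2$, we conclude that

$$
\Delta\ge\sum\lambda_i\Gamma(\pi_i)+\Big(\frac12-\sum\lambda_i\Big)\Gamma(0),\qquad\text{where }\ \Gamma(\pi)=\frac{\delta^2}{f''(0)}+(2-\pi)(A+2\delta\kappa)-g(\pi)^2 .
$$

It remains to show that $\Gamma\ge0$ on $[0,1]$. By (13), we can write $f(\pi)=\vartheta\pi^2/2$ with $f''(0)\le\vartheta\le1$. Set $X=1-\vartheta\pi^2\in[1-\pi,1]$. The coefficient of $\delta^2$ in $\Gamma(\pi)$ is at least $1/\vartheta-\pi^2\ge X$. The coefficient of $\kappa^2$ is $(2-\pi)/2-\vartheta^2\pi^4/4\ge(2-\pi)/4$. Therefore

$$
\Gamma(\pi)\ge|\delta\kappa|\sqrt{X(2-\pi)}+(2-\pi)\big(\sqrt2\,|\delta\kappa|+2\delta\kappa\big)-\pi(1-X)\,\delta\kappa .
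$$

This is nonnegative if $\delta\kappa\ge0$. If $\delta\kappa<0$, then, since $2-\sqrt2<0.6$, it suffices to prove that

$$
\sqrt{X(2-\pi)}+\pi(1-X)\ge0.6\,(2-\pi).
$$

The left-hand side is concave in $X$, so we only need to check the endpoints. For $X=1$, the inequality holds because $0.6\sqrt2<1$. For $X=1-\pi$, the left-hand side is at least $1.4(1-\pi)+\pi^2$, which exceeds the right-hand side by $(\pi-0.4)^2+0.04$.

*Type 2.* We use the linear map (10) and the normalization $\phi(z)=|z|^p/p$. By the Cauchy–Schwarz inequality and $\sum\lambda_i\le\lambda_0/3$,

$$
H(h,y)\ge\sum\lambda_ih_i^2\Big[2f(z_i)-f''(z_i)\varrho(z_i)^2-\tfrac13f''(0)\zeta(z_i)^2\Big].
$$

It is thus enough to show that $f-f''\varrho^2+4\bar f\ge f''(0)\zeta^2/3$ on $\mathbb R$. If $a=0$, this holds because $f''(0)=0$ and $f''\varrho^2=(1-1/p)f$.

Let $a=1$ and $\tau=p-1>1$. Then $f(z)=(|z-1|^p-1)/p+z$ and $f''(0)=\tau$. The tangent inequality at $z=4$, together with $\sum\lambda_iz_i=1$ and $\sum\lambda_i\le1/4$, gives $4\bar f\ge f(4)\ge3^p/p$. Our goal therefore becomes

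$$
p^2(f-f''\varrho^2)+p\,3^p\ge\tau p^2\zeta^2/3 .\tag{14}
$$

We use two inequalities that hold for all $s\ge0$:

$$
\tau s^{\tau-1}\le(\tau-1)s^\tau+1,\qquad s^p+p\,3^p\ge\tau^3(s^2/2+7).\tag{15}
$$

The first is the weighted inequality of arithmetic and geometric means. For the second, we bound $s^p$, viewed as a convex function of $s^2$, by its tangent at $s^2=9$. This gives $s^p+p3^p\ge p3^\tau(s^2/6+3/2)+3\cdot3^\tau$. From $\min_{\tau>0}3^\tau/\tau^l=(e\ln3/l)^l$ we get $3^\tau\ge2.2\tau^2$ and $3^\tau\ge0.9\tau^3$. Hence $p3^\tau\ge3\tau^3$, and the second inequality follows.

We now verify (14) on three intervals.

*(i) $z<0$.* With $s=1+|z|$ we have $f=(s^p-ps+\tau)/p$, $f'=1-s^\tau$ and $f''=\tau s^{\tau-1}$. By (15),

$$
\tfrac\tau pf'^2-ff''=\tfrac\tau p\big[1+(\tau-1)s^\tau-\tau s^{\tau-1}\big]\ge0 .
$$

Thus $f-f''\varrho^2\ge f/p$. Moreover, $f\ge|z|^p/p$ since $f''\ge\tau|z|^{p-2}$. The left-hand side of (14) is therefore at least $|z|^p+p3^p$. As $\zeta'=ff''/f'^2\in[0,\tau/p]$, we have $|\zeta|\le\tau|z|/p$, so the right-hand side is at most $\tau^3z^2/3$. Now (14) follows from (15).

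*(ii) $0\le z\le1$.* Here $f''$ is nonincreasing, so $f''\varrho\le f''z\le f'$ and hence $f''\varrho^2\le f$. Since $\zeta^2\le1$ and $p\le2\tau$, the right-hand side of (14) is at most $4\tau^3/3\le p3^p$.

*(iii) $z>1$.* With $s=z-1$ we have $f=(s^p+ps+\tau)/p$, $f'=1+s^\tau$, $f''=\tau s^{\tau-1}$ and

$$
\varrho=\frac sp+\frac\tau p\cdot\frac{1+s}{1+s^\tau}.
$$

This implies $0\le\zeta\le(p+\tau s)/p$. Distinguishing $s\le1$ from $s\ge1$ shows that $(1+s)s^\tau\le(1+s^\tau)^2$, and so $\varrho s^\tau/(1+s^\tau)\le(s+\tau)/p$. By (15),

$$
\tfrac\tau pf'^2-ff''=\tfrac\tau p\big[1-(\tau-1)s^\tau-\tau s^{\tau-1}\big]\ge-\tfrac{2\tau(\tau-1)}p\,s^\tau .
$$

Multiplying by $f/f'^2=\varrho/(1+s^\tau)$ and adding $f/p\ge s^p/p^2$, we find that $p^2(f-f''\varrho^2)\ge s^p-2\tau(\tau-1)(s+\tau)$. Now (14) follows from (15) because

$$
2\tau(\tau-1)(s+\tau)+\frac{\tau(p+\tau s)^2}3\ \le\ \tau^3\Big(\frac{s^2}3+\frac{14s}9+\frac73\Big)\ \le\ \tau^3\Big(\frac{s^2}2+7\Big).
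$$

The two sides of the first inequality differ by $\tfrac29\tau(2\tau-3)^2s+\tfrac13\tau(4\tau-1)\ge0$. The second inequality holds since $s^2/6-14s/9+14/3$ has a negative discriminant. $\square$

The next proof uses the second-order necessary condition in Fritz John form, which requires no constraint qualification; see [1] and [2, Proposition 5.48].

**Lemma 2.** *Consider a local maximizer of a finite-dimensional program with finitely many equality and inequality constraints, where all functions are twice continuously differentiable. Fix a direction along which all constraint functions have derivative zero and the objective has a nonnegative derivative. Then there are multipliers for the objective and the constraints, not all zero, such that the Lagrangian is stationary and has a nonpositive second derivative along this direction. The multipliers of the objective and the inequalities are nonnegative, and those of inactive inequalities vanish.*

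**Proof of Proposition 1.** *Step 1: Basic properties of $w$.* The function $w$ is nonincreasing, and it has four further properties.

(a) *The maximum in (4) is attained.* Take a maximizing sequence along which $\lambda$ converges. If $\lambda_i$ has a positive limit, then $\xi_i$ is bounded and may be assumed to converge. If $\lambda_i\to0$, then $\lambda_i\xi_i\to0$ because regular functions grow superlinearly, and we set $\xi_i=0$ in the limit. The limit is feasible since $\phi_j\ge0$ and $b\ge0$.

(b) *The function $w$ is continuous.* There is $p\ge2$ with $\phi_j(\alpha z)\le\alpha^p\phi_j(z)$ for all $j$, $z$ and $\alpha\ge1$. Given a feasible solution for $u$, multiply all scenarios by $\alpha$ and all probabilities by $\alpha^{-p}$. Place the remaining mass at the origin, and merge it with scenario $0$ at their conditional mean. The result is feasible for $\alpha u$, so $w(\alpha u)\ge\alpha^{-p}w(u)$. Together with monotonicity, this proves continuity.

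(c) *We have $w(\alpha u)\to0$ as $\alpha\to\infty$.* Indeed, $\lambda_i\alpha u_i\le b_i+t_i^\top(\lambda_i\xi_i)$, and the dispersion constraints bound $\lambda_i\xi_i$.

(d) *If $0<w(u)<1$ and $\alpha>1$, then $w(\alpha u)<w(u)$.* Otherwise a maximizer for $\alpha u$ is also a maximizer for $u$. It has $\lambda_0>0$ and $\lambda_i>0$ for some $i\in\mathcal I$, and it satisfies $\lambda_i(u_i-t_i^\top\xi_i)<b_i$. Merging a small part of scenario $0$ with scenario $i$ at their conditional mean then gives a better feasible solution for $u$.

*Step 2: The claim holds if $w(u^\theta)<\bar\epsilon$ for all $\theta\in[0,1]$.* Set $\ell(\theta)=(1-\theta)w(u^0)+\theta w(u^1)$. Suppose that $w(u^\theta)-\ell(\theta)$ has a positive maximum, attained at $\theta^\star\in(0,1)$. Let $(\lambda,\xi)$ solve (4) for $u^{\theta^\star}$, and set $\mathcal J=\{i\in\mathcal I:\lambda_i>0\}$. Then $u_i^0\ne u_i^1$ for some $i\in\mathcal J$. Otherwise $(\lambda,\xi)$ would be feasible for both $u^0$ and $u^1$, which would give $\ell(\theta^\star)\ge w(u^{\theta^\star})$.

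Discard the scenarios of probability zero. The point $(\theta^\star,\lambda,\xi)$ locally maximizes $\sum_{i\in\mathcal J}\lambda_i-\ell(\theta)$ subject to the normalization, mean and dispersion constraints of (4) and

$$
t_i^\top\xi_i+b_i/\lambda_i\ge u_i^\theta\qquad\forall i\in\mathcal J.\tag{16}
$$

For $h\in\mathbb R^{\mathcal J}$, define $\dot\lambda_i=\lambda_ih_i$ for $i\in\mathcal J$ and $\dot\lambda_0=-\sum_{i\in\mathcal J}\lambda_ih_i$. For each coordinate $j$, let $(\dot\xi_{ij})_i$ be the vector $y$ that Lemma 1 assigns to $h$, and let $f_j$ and $H_j$ be the corresponding function $f$ and value $H(h,y)$. As $\phi_j(\xi_{0j}+z)-f_j(z)$ is affine, (5) shows that the normalization, mean and dispersion constraints have derivative zero along $(\dot\theta,\dot\lambda,\dot\xi)$. The constraints (16) have derivative zero if

$$
t_i^\top\dot\xi_i-b_ih_i/\lambda_i=(u_i^1-u_i^0)\,\dot\theta\qquad\forall i\in\mathcal J .
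$$

These are $|\mathcal J|$ homogeneous linear equations in the $|\mathcal J|+1$ unknowns $(h,\dot\theta)$, so they have a nonzero solution. It satisfies $h\ne0$, since $h=0$ would force $\dot\theta=0$. After a change of sign if necessary, the objective has a nonnegative derivative along this direction.

Lemma 2 now provides multipliers. Up to a constant, the associated Lagrangian is

$$
L=\nu_0\Big(\sum_{i\in\mathcal J}\lambda_i-\ell(\theta)\Big)-\sum_{i\in\mathcal J\cup\{0\}}\lambda_iF(\xi_i)+\sum_{i\in\mathcal J}\nu_i\Big(t_i^\top\xi_i+\frac{b_i}{\lambda_i}-u_i^\theta\Big),
$$

where $F(\xi)=\beta_0+\beta^\top\xi+\sum_j\gamma_j\phi_j(\xi_j)$ and $\gamma,\nu\ge0$. Stationarity in $\lambda_0$ and $\xi_0$ gives $F(\xi_0)=0$ and $\nabla F(\xi_0)=0$. Hence $F(\xi_0+z)=\sum_j\gamma_jf_j(z_j)\ge0$ for all $z\in\mathbb R^k$. With $G_i=\nu_ib_i/\lambda_i^2\ge0$, stationarity in $\lambda_i$ and $\xi_i$ gives

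$$
F(\xi_i)+G_i=\nu_0,\qquad\lambda_i\nabla F(\xi_i)=\nu_it_i\qquad\forall i\in\mathcal J.\tag{17}
$$

We claim that $\nu_0>0$. Otherwise $F(\xi_i)=G_i=0$ for all $i\in\mathcal J$. If $\gamma_j>0$, then the strict convexity of $f_j$ forces all $\xi_{ij}$ to coincide and thus to vanish. The $j$-th dispersion constraint is then inactive, which contradicts $\gamma_j>0$. So $\gamma=0$ and $F\equiv0$. It follows that $\nu_it_i=0$ and $\nu_ib_i=0$, and then (16) and $u^{\theta^\star}>0$ give $\nu_i=0$. All multipliers would vanish, which is impossible. We may therefore set $\nu_0=1$.

By (6), the second derivative of $L$ along our direction satisfies

$$
\sum_j\gamma_jH_j+2\sum_{i\in\mathcal J}\lambda_ih_i^2G_i\ \ge\ \sum_{i\in\mathcal J}\lambda_ih_i^2\Big(F(\xi_i)+2G_i-\frac1{\bar\epsilon}\sum_{l\in\mathcal J}\lambda_lF(\xi_l)\Big).
$$

By (17), we have $F(\xi_i)+2G_i\ge1$ and $F(\xi_l)\le1$. The right-hand side is thus at least $\sum_{i\in\mathcal J}\lambda_ih_i^2\,(1-w(u^{\theta^\star})/\bar\epsilon)>0$. This contradicts Lemma 2.

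*Step 3: The general case.* Fix $\alpha_1>1$ and set $M=\max\{w(\alpha_1u^0),w(\alpha_1u^1)\}$. By (d), we have $M<\bar\epsilon$. The function $W(\alpha)=\max_{\theta\in[0,1]}w(\alpha u^\theta)$ is continuous by (b). It tends to zero by (c), applied to the componentwise minimum of $u^0$ and $u^1$. If $\alpha\ge\alpha_1$ and $W(\alpha)<\bar\epsilon$, then Step 2 gives $W(\alpha)\le M$. Thus $W$ takes no value in $(M,\bar\epsilon)$ on $[\alpha_1,\infty)$, and the intermediate value theorem implies $W(\alpha_1)<\bar\epsilon$. Step 2 therefore applies to $\alpha_1u^0$ and $\alpha_1u^1$. The claim follows as $\alpha_1\downarrow1$. $\square$

**Lemma 3.** *For every subquadratic $\phi$ and $\eta>0$, there are a regular function $\hat\phi$ of type 1 and $\beta\in\mathbb R$ such that $-\eta\le\hat\phi(z)+\beta z-\phi(z)\le\eta(1+2z^2)$ for all $z\in\mathbb R$.*

**Proof of Lemma 3.** Let $\beta$ be the average and $J\ge0$ the difference of the one-sided derivatives of $\phi$ at zero. Then

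$$
\phi(z)=\beta z+\frac J2|z|+\int_0^z(z-s)\psi(s)\,\mathrm ds,
$$

where $\psi\ge0$ is locally integrable, nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Choose $M$ with $\int(\psi-M)_+\le\eta/2$. For $r>0$ and $z\ge0$, let $\psi_1(z)$ be the average over $[z-r,z]$ of the function that equals $M$ on $\mathbb R_-$ and $\min\{\psi,M\}$ on $(0,\infty)$. Define $\psi_1$ on $\mathbb R_-$ by the mirror image of this construction. Then $\psi_1$ is continuous, nondecreasing on $\mathbb R_-$ and nonincreasing on $\mathbb R_+$, and $\int|\psi_1-\psi|\le\eta/2+2Mr$.

Choose $r$ so that $2Mr\le\eta/2$ and $Jr\le\eta/2$. Define $\hat\phi$ through $\hat\phi(0)=\hat\phi'(0)=0$ and

$$
\hat\phi''(z)=\psi_1(z)+\frac Jr\Big(1-\frac{|z|}r\Big)_++2\eta .
$$

This function is regular of type 1. Integrating twice gives $|\hat\phi(z)+\beta z-\phi(z)-\eta z^2|\le\eta|z|+\eta/2$, which implies both inequalities. $\square$

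The next two proofs use the following *aggregation* of a distribution $\mathbb P\in\mathcal P$ at a vector $u$. For $i\in\mathcal I$, let $\mathcal A_i$ be the event that $i$ is the first violated safety condition, and let $\mathcal A_0$ be the event that none is violated. Set $\lambda_i=\mathbb P[\mathcal A_i]$ and $\chi_i=\mathbb E_{\mathbb P}[\tilde\omega\,\mathbb I_{\mathcal A_i}]\in\Omega$. Set $\xi_i=\mathbb E_{\mathbb P}[\tilde\xi\mid\mathcal A_i]$, with $\xi_i=0$ if $\lambda_i=0$. By Jensen's inequality and **(H)**,

$$
\begin{gathered}
\sum_{i\in\mathcal I_0}\lambda_i\xi_i=0,\qquad\sum_{i\in\mathcal I_0}\lambda_i\phi_j(\xi_{ij})\le\mathbb E_{\mathbb P}[\phi_j(\tilde\xi_j)],\qquad\sum_{i\in\mathcal I_0}\chi_i=\mu,\\
\sum_{i\in\mathcal I_0}d(\chi_i)\preceq_{\mathcal D}\sigma_0,\qquad\lambda_i(u_i-t_i^\top\xi_i)\le s_i^\top\chi_i\quad\forall i\in\mathcal I .
\end{gathered}\tag{18}
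$$

Note also that $d$ is subadditive with respect to $\preceq_{\mathcal D}$.

**Proof of Theorem 1.** For $\eta\in(0,1)$, the distribution with mass $1-\eta$ at $(0,0)$ and mass $\eta$ at $(0,\mu/\eta)$ belongs to $\mathcal P$. Hence $v(u)<1$ implies $u>0$. In particular, $u^0,u^1>0$.

Suppose that (7) fails for some $\theta$. Then some $\mathbb P\in\mathcal P$ has a violation probability at $u^\theta$ that exceeds the right-hand side of (7). After mixing $\mathbb P$ with a small mass at $(0,\mu)$, we may assume that $\mathbb E_{\mathbb P}[\phi_j(\tilde\xi_j)]<\sigma_j$ for all $j$. Let $(\hat\lambda,\hat\xi,\chi)$ be the aggregation of $\mathbb P$ at $u^\theta$, and set $b_i=(s_i^\top\chi_i)_+$.

Replace each subquadratic $\phi_j$ with the function $\hat\phi_j$ from Lemma 3 and its bound with $\sigma_j-\eta$. Let $w$ be the resulting value function (4). For small $\eta$, the new bounds are positive and $(\hat\lambda,\hat\xi)$ is feasible for $u^\theta$. Thus

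$$
w(u^\theta)>(1-\theta)v(u^0)+\theta v(u^1).
$$

This contradicts Proposition 1 once we show that $w(u)\le v(u)$ for all $u>0$.

To this end, let $(\lambda,\xi)$ be feasible in (4). By the lower bound in Lemma 3 and the mean constraint, it satisfies the original dispersion bounds. Set $\chi_i'=\chi_i$ if $i\in\mathcal I$, $\lambda_i>0$ and $b_i>0$, and set $\chi_i'=0$ for all other $i\in\mathcal I_0$. The remainder $\chi''=\mu-\sum_i\chi_i'$ is the sum of the other vectors $\chi_i$ and thus lies in $\Omega$. For $\kappa\in(0,1)$, place

- mass $(1-\kappa)\lambda_i$ at $\big(\xi_i,\ \chi_i'/((1-\kappa)\lambda_i)\big)$ for each $i\in\mathcal I_0$ with $\lambda_i>0$, and
- mass $\kappa$ at $(0,\chi''/\kappa)$.

By (18) and the subadditivity of $d$, this distribution belongs to $\mathcal P$. In its scenario $i\in\mathcal I$, the left-hand side of the $i$-th safety condition equals $t_i^\top\xi_i+b_i/((1-\kappa)\lambda_i)\ge u_i$. Hence $v(u)\ge(1-\kappa)\sum_{i\in\mathcal I}\lambda_i$, and we let $\kappa\downarrow0$. $\square$

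**Proof of Theorem 2.** We first show that the odds $o(u)=v(u)/(1-v(u))\in[0,\infty]$ satisfy

$$
o(u)\ge\alpha\,o(\alpha u)\qquad\forall u>0,\ \alpha\ge1.\tag{19}
$$

This is trivial if $v(u)=1$. Otherwise, aggregate any $\mathbb P\in\mathcal P$ at $\alpha u$. Then $\lambda_0>0$. Set $\kappa=1/(\lambda_0+\alpha(1-\lambda_0))\le1$, and place

- mass $\kappa\alpha\lambda_i$ at $(\xi_i,\chi_i/\lambda_i)/\alpha$ for each $i\in\mathcal I$ with $\lambda_i>0$, and
- mass $\kappa\lambda_0$ at $\big(\xi_0,\ (\kappa\chi_0+(1-\kappa)\mu)/(\kappa\lambda_0)\big)$.

By (18), **(H)** and $\phi_j(z/\alpha)\le\phi_j(z)/\alpha$, this distribution belongs to $\mathcal P$. Its odds of a violation at $u$ are at least $\alpha(1-\lambda_0)/\lambda_0$, which proves (19).

Define $V(u)=\inf\{s:v(u+s\mathbf e)\le\epsilon\}$. This function lies between $-\min_iu_i$ and $\bar u-\min_iu_i$. It is convex by Theorem 1, and it is $1$-Lipschitz in the maximum norm because $v$ is nonincreasing.

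We can evaluate $V$ by bisection on $s$. Fix $\gamma\in(0,1]$, and query $v$ at $u'=u+s\mathbf e$ with accuracy $\epsilon\gamma/16$. Either the answer reveals on which side of $\epsilon$ the value $v(u')$ lies, or $|v(u')-\epsilon|\le\epsilon\gamma/8$. In the latter case $u'>0$. Since $\epsilon\le1/2$, the ratio of $o(u')$ to $\epsilon/(1-\epsilon)$ then lies strictly between $1/(1+\gamma)$ and $1+\gamma$. By (19), we have $v((1+\gamma)u')<\epsilon<v(u'/(1+\gamma))$. Thus $|V(u)-s|\le\gamma\|u'\|_\infty$, and we can stop. Hence $V$ can be evaluated to any accuracy in oracle-polynomial time.

The ellipsoid method minimizes a convex function that is given by such an oracle, to any accuracy and in oracle-polynomial time, over a convex body with a membership oracle and known inscribed and circumscribed balls [6, Theorem 4.3.13]. We may assume that $\mathcal X\ne\emptyset$, and we apply this result within the affine hull of $\mathcal X$ to

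$$
\Phi_\tau(x)=\max\{c^\top x-\tau,\ V(u(x))\}.
$$

As $\Phi_\tau$ is Lipschitz, we can move the computed point slightly towards the center of the inscribed ball to obtain a $\delta/8$-optimal point $x_\tau\in\mathcal X$. We evaluate $\Phi_\tau(x_\tau)$ with accuracy $\delta/8$ and *accept* $\tau$ if the result is at most $\delta/4$. Every $\tau\ge c^\star$ is accepted, and every accepted $\tau$ satisfies $\Phi_\tau(x_\tau)<\delta/2$.

If $\tau=\max_{x\in\mathcal X}c^\top x$ is rejected, then (1) is infeasible. Otherwise, bisection on $\tau$ finds an accepted value $\tau\le c^\star+\delta/2$, and $x_\tau$ has the required properties. $\square$

**Proof of Theorem 3.** Consider one coordinate, and let $\psi(u)$ be the worst-case probability of $\{\tilde\xi_j\ge u\}$ for $u>0$. Replacing a distribution with its conditional means on this event and its complement increases none of the dispersion measures. Neither does shrinking it towards zero. Thus $\psi(u)$ is the supremum of all $\lambda<1$ for which the distribution with mass $\lambda$ at $u$ and mass $1-\lambda$ at $-\lambda u/(1-\lambda)$ satisfies the bounds. Since $\mathcal P$ only restricts the marginals, the violation events of different coordinates can be made disjoint until they exhaust the probability space. For $u>0$, the chance constraint is therefore equivalent to $\sum_j\psi_j(u_j)\le\epsilon$.

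For $\rho\in(0,1/4]$, choose the bounds that are attained by the two-point distribution with $\lambda=\rho$ and $u=1$. For $u\ge1/2$ we obtain the following continuous functions $\psi$.

(a) The bounds are $2\rho$ and $\rho/(1-\rho)$. We have $\psi(u)=\rho/u$ for $u\le1$ and $\psi(u)=\rho/(\rho+(1-\rho)u^2)$ for $u\ge1$.

(b) The bounds are $\rho$ and $\rho^p(1-\rho)^{1-p}$. We have $\psi(u)=\min\{\rho u^{-p},\lambda(u)\}$, where $\lambda(u)$ solves $u\lambda(1-\lambda)^{1/p-1}=\rho(1-\rho)^{1/p-1}$. Implicit differentiation gives $0\le-\lambda'(u)\le\lambda(u)/u$. Hence $u\lambda(u)$ is nondecreasing, and it equals $\rho$ at $u=1$. It follows that $\psi(u)=\lambda(u)\le\rho/u$ for $u\le1$ and $\psi(u)=\rho u^{-p}$ for $u\ge1$.

(c) The bound is $\rho$. We have $\psi(u)=\rho/u$ for $u\le1$ and $\psi(u)=\rho/(2u-1)$ for $u\ge1$.

In all cases, $-\psi'(u)/\rho\le u^{-2}$ on $(1/2,1)$. As $u\downarrow1$ and $\rho\downarrow0$, the ratio $-\psi'(u)/\rho$ tends to $2$, $p$ and $2$, respectively. Hence there are rational constants $r,\gamma,\rho_0\in(0,1/4]$, depending only on the case and on $p$, such that $\Psi(s)=\psi(1+s)+\psi(1-s)$ satisfies

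$$
\Psi(s)\ge\Psi(r)+\gamma\rho\,(r-s)\qquad\forall s\in[0,r],\ \rho\le\rho_0 .\tag{20}
$$

We reduce from 3-SAT [5]. Given a formula with $n$ variables, represent the literals by $\pm x_i$. Let $\mathcal X$ contain those $x\in[-1,1]^n$ for which the three literals of every clause sum to at least $-1$. Every satisfying assignment in $\{-1,1\}^n$ belongs to $\mathcal X$. Conversely, if $x\in\mathcal X$ and $|x_i|>1/2$ for all $i$, then the signs of $x$ satisfy the formula. We use the safety conditions

$$
\tilde\xi_i<1+rx_i,\quad\tilde\xi_{n+i}<1-rx_i\quad\forall i=1,\dots,n,\qquad\tilde\xi_{2n+1}<1 .
$$

The first $2n$ coordinates receive the above bounds with $\rho=1/(1+N^l)$. Here $l$ is the denominator of $p$ in case (b) and $l=1$ otherwise, and $N=O(n)$ is an integer with $\rho\le\min\{\rho_0,\epsilon/(6n)\}$. All bounds are then rational, and $n\Psi(r)\le3n\rho\le\epsilon/2$. By approximating $\Psi(r)$, we find in polynomial time a rational $\rho'\in(0,\epsilon)$ with a polynomially bounded denominator such that

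$$
\epsilon-\gamma\rho r/4\le n\Psi(r)+\rho'\le\epsilon .
$$

We choose the bounds of the last coordinate so that its worst-case violation probability is $\rho'$. In cases (a) and (c) we use the above bounds with $\rho'$ in place of $\rho$. In case (b) we use $\rho'$ and $\lceil(1-\epsilon)^{1-p}\rceil$.

The chance constraint now reads $\sum_i\Psi(r|x_i|)+\rho'\le\epsilon$. It holds on $\{-1,1\}^n$, and by (20) it fails whenever some $|x_i|\le1/2$. Thus (1) is feasible if and only if the formula is satisfiable. All numerators and denominators are polynomially bounded in $n$, so the problem is strongly NP-hard. $\square$

**Proof of Theorem 4.** We write $u=u(x)$ and use that $\|\cdot\|^p/p$ and $\|\cdot\|_*^q/q$ are conjugate functions.

Assume first that (9) holds. Then $r>0$, and we can define

$$
F(\xi)=\frac{q}{r^q+\|\beta\|_*^q}\Big(\frac{\|\beta\|_*^q}q+\beta^\top\xi+\frac{\|\xi\|^p}p\Big)\ge0 .
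$$

If $t_i^\top\xi\ge u_i$, then

$$
\beta^\top\xi+\frac{\|\xi\|^p}p\ge\tau_it_i^\top\xi-\frac{\|\tau_it_i-\beta\|_*^q}q\ge\frac{r^q}q,
$$

and so $F(\xi)\ge1$. Under any $\mathbb P\in\mathcal P$, the violation probability is therefore at most

$$
\mathbb E_{\mathbb P}[F(\tilde\xi)]\le\frac{\|\beta\|_*^q+(q-1)\sigma}{r^q+\|\beta\|_*^q}\le\epsilon,
$$

where the last step is the first constraint in (9).

Conversely, assume that the chance constraint holds. Since $\sigma>0$, the vector $(1,0,\sigma)$ lies in the interior of the cone of attainable right-hand sides of the moment problem. Hence there is no duality gap, and the dual optimum is attained [11, Proposition 3.4]. We thus obtain $\alpha\in\mathbb R$, $\beta'\in\mathbb R^k$ and $\gamma\ge0$ with $\alpha+\gamma\sigma/p\le\epsilon$ such that $F(\xi)=\alpha+\beta'^\top\xi+\gamma\|\xi\|^p/p$ is nonnegative everywhere and at least $1$ on each halfspace $\{\xi:t_i^\top\xi\ge u_i\}$.

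If $\gamma=0$, then $F$ is a constant $\alpha\ge1$, which is impossible. So $\gamma>0$, and we set $\beta=\beta'/\gamma$ and $r=(q(1-\alpha)/\gamma)^{1/q}>0$. The nonnegativity of $F$ gives $\alpha\ge\gamma\|\beta\|_*^q/q$. We rewrite $\alpha+\gamma\sigma/p\le\epsilon$ as $(1-\epsilon)\alpha+\gamma\sigma/p\le\epsilon(1-\alpha)$ and multiply by $q/\gamma$. This yields the first constraint in (9).

Finally, $\beta^\top\xi+\|\xi\|^p/p\ge r^q/q$ on the $i$-th halfspace. By Lagrangian duality, there is $\tau_i\ge0$ with $\tau_iu_i-\|\tau_it_i-\beta\|_*^q/q\ge r^q/q$. This implies $u_i>0$ and the remaining constraints in (9). $\square$
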